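\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\gs}{\gamma^\star}

\begin{document}

\begin{center}
{\Large\bfseries Sharp Bridge-Anchored Identification of a Target Mean\\
under Scalar and Multi-Directional Residual Drift}\\[1em]
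\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\bfseries Summary\end{center}
\begin{quote}
When an outcome is missing in a target population and its conditional law has
drifted, bridge outcomes recorded in both populations can anchor a sensitivity
analysis. Lee, Jeon and Yang (2026) sweep one bridge-orthogonal direction of
drift and obtain an interval for the target mean, whose first-order width they
call an irreducible core. We determine the sharp identified set, in their model
and in a much larger one. The main tool is an identity: up to two constants per
covariate value, the observed bridge law reveals the Kullback--Leibler size of
the unobserved outcome drift. In the scalar model, the whole sweep is compatible
with the data exactly when every conditional cumulant of the residual is affine
in one identified index. Otherwise the sharp set is \emph{finite}, and for the
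usual generalized linear models it has at most two points. We then allow every
residual drift whose slope in the outcome obeys the same bound, and give attained
endpoints for every value of that bound. The core of this infinite-dimensional
model has an explicit form. It never exceeds the earlier core, is strictly
smaller unless the residual variance is affine in the index, and can be smaller
by an arbitrarily large factor. For discrete covariates and bridges we give
confidence sets with finite-sample coverage, and find the optimal rate at which
they contract in the scalar model.
\end{quote}

\noindent{\itshape\bfseries Key words:} Data fusion; Exponential tilting;
Partial identification; Sensitivity analysis; Sharp bounds; Singular
information; Transportability.

\bigskip\hrule\bigskip

\section{Introduction}
\label{sec:intro}

Suppose that an earlier survey cohort was followed until an outcome $Y$ could be
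measured, that a later cohort was not, and that the mean of $Y$ in the later
cohort is wanted. Adjustment for covariates $X$ fails if the law of $Y$ given $X$
has changed in between. Often, however, both cohorts record intermediate
measurements $Z$, called bridge outcomes, whose change carries information about
the change in $Y$.

\citet{ljy}, LJY below, model this situation by an exponential tilt with two
parts. A shared drift $\gamma$ moves $Y$ and $Z$ together and is fixed by
matching the mean of the bridge. A residual drift $\kappa s$ acts along the
residual $s$ of $Y$ given $(Z,X)$, and $\kappa$ is swept over $[-\kb,\kb]$. Their
main result, Theorem~2, presents the resulting interval as the identified set.
On the standardized outcome scale its half-width is
$\kb\,E\{\Var(s\mid X)\}+O(\kb^2)$, a quantity they describe as beyond the reach
of any sample size. They treat other residual directions to first order only,
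and list the multi-directional core and a diagnostic for residual drift as open
problems.

That interval uses one conditional moment of the target bridge law, although the
entire law is observed. A residual that is orthogonal to the bridge on the
logarithmic scale is no longer orthogonal after exponentiation. We show that the
trace it leaves in the bridge law is exactly a Kullback--Leibler divergence
between outcome laws (Lemma~\ref{lem:entropy}), and we work out the consequences.

There are three contributions. First, in the scalar model of LJY we replace the
interval by the sharp set (Theorem~\ref{thm:scalar}). A cumulant condition, met
in their Gaussian instance, is necessary and sufficient for the whole sweep to be
compatible with the data. When it fails, only finitely many points remain,
however large $\kb$ is. Second, we drop the scalar restriction and keep the
bound: the residual may be any bridge-orthogonal function of $(Y,Z,X)$ with slope
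at most $\kb$ in $Y$. Theorem~\ref{thm:multi} gives the sharp endpoints for every
$\kb$, together with the sharp core. Although this model is infinite-dimensional,
its core is never wider than the one LJY obtain for a single direction. Third,
for discrete $(X,Z)$ we construct confidence sets that contract to the sharp set,
at an optimal rate in the scalar model (Theorem~\ref{thm:rate}). They also give a
test of the bound $\kb$.

Three lines of earlier work are relevant. Classical tilt sensitivity analyses
\citep{rrs,franks,stein} leave the dependence of selection on fully observed
variables unrestricted, so their sensitivity parameter has no observable
implications. Anchoring gives up that freedom in order to identify $\gamma$, and
this is the source of the information used here. Sharp bounds are known for
likelihood-ratio and divergence neighbourhoods of an outcome law
\citep{jin,asiaee}, and for divergence neighbourhoods subject to moment
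conditions \citep{cc}. In those problems the analyst chooses the radius. Here
the data fix the divergence at every bridge value, up to two constants per
covariate value, so those bounds do not give our sets. Finally, it is known that
an observed margin can identify a parametric tilt or selection model
\citep{miao,liu,maity,choi}. Integrating the tilt over the missing outcome, the
first step of Lemma~\ref{lem:entropy}, is taken from that literature. Rates of
the form $n^{-1/(2k)}$ under singular information appear in \citet{rcbr} for
identifiable parametric models. The tilt, the projected residual and the
stationarity of $\gamma$ at $\kappa=0$ are due to LJY.

\section{Setup and Identification}
\label{sec:ident}

Let $P_0$ and $P_1$ be the source and target laws of
$(X,Z,Y)\in\R^p\times\R^q\times\R$, with expectations $E_0$ and $E_1$. The data
determine $P_0$ and the $(X,Z)$-margin of $P_1$, and the estimand is
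$\mu_1=E_1[Y]$. We measure $Y$ on the standardized scale of LJY, so that their
outcome loading is $t(y)=y$. The bridge loading $b=b(Z)$ is a known real
function. A value $(z,x)$ is called a \emph{cell}, and $[a\pm r]$ denotes the
interval $[a-r,a+r]$.

\subsection{The tilt and its residual}

Write $P^\omega(dy,dz\mid x)\propto e^{\omega}P_0(dy,dz\mid x)$, with moments
$E^\omega$, $\Var^\omega$ and $\Cov^\omega$. Fix a compact interval $\Gamma$ and
a bound $\kb>0$. The anchor $\gs(x)\in\Gamma$ solves
$E^{\gamma(Y+b)}[b\mid x]=E_1[b\mid x]$, and the benchmark law is
$Q(\cdot\mid x)=P^{\gs(x)(Y+b)}(\cdot\mid x)$. Define
\begin{gather*}
 m=E_Q[Y\mid z,x],\qquad s=Y-m,\qquad w=m+b,\\
 \Lambda(u)=\log E_Q[e^{us}\mid z,x],\qquad
 \ell=\log\frac{dP_1(z\mid x)}{dQ(z\mid x)} .
\end{gather*}
Let $\Lambda_j=\Lambda^{(j)}(0)$ be the $j$th conditional cumulant of $s$, and
put $\sigma^2=\Lambda_2$. All of these objects are functionals of the observed
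law, and we suppress their dependence on the cell. A function of the cell is
\emph{affine} if, for almost every $x$, it equals $a_0(x)+a_1(x)w(z,x)$ for
almost every $z$.

\paragraph{Structural model.}
Let $\F_{\rm all}$ be the set of $\kb$-Lipschitz functions $f:\R\to\R$ with
$f(0)=0$. It is a compact metric space under locally uniform convergence. Let
$\F_{\rm lin}=\{y\mapsto\kappa y:|\kappa|\le\kb\}$. For $\F$ equal to either
class, a \emph{candidate} is a measurable choice of $\gamma(x)\in\Gamma$ and
$f_{z,x}\in\F$. It proposes the target law
\begin{equation}
 P^{\gamma(x)(Y+b)+h}(\cdot\mid x),\qquad
 h=f_{z,x}(Y)-E_Q[f_{z,x}(Y)\mid z,x].
 \label{eq:model}
\end{equation}
The centering makes $h$ orthogonal under $Q$ to all functions of $(Z,X)$. A
candidate is \emph{compatible} if \eqref{eq:model} is well defined and has
$Z$-margin $P_1(dz\mid x)$ for almost every $x$. It then reproduces the observed
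law, and with it the anchor.

The sharp identified set $\I(\F)$ consists of the target means of the compatible
candidates. We write $\I_{\rm all}$ and $\I_{\rm lin}$ for the two classes. The
\emph{scalar model} requires $h=\kappa s$ with a single constant
$|\kappa|\le\kb$, and its sharp set is $\I_{\rm sc}$. Thus
$\I_{\rm sc}\subset\I_{\rm lin}\subset\I_{\rm all}$, and $\kb$ has the same units
in all three models.

\paragraph{The mean-matching sweep.}
As in Theorem~2 of LJY, let $\gamma(\kappa;x)$ solve
\begin{equation}
 E^{\gamma(Y+b)+\kappa s}[b\mid x]=E_1[b\mid x].
 \label{eq:match}
\end{equation}
Let $P_{[\kappa]}$ be the corresponding tilt, with the target covariate law, and
let $\mu_1(\kappa)$ be its outcome mean. Their set is
$\I_{\rm LJY}=\{\mu_1(\kappa):|\kappa|\le\kb\}$, and the benchmark mean is
$\mu^\star=\mu_1(0)$.

\subsection{Assumptions}

\begin{assumption}[Relevance]
\label{ass:rel}
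There is $\varepsilon>0$ such that, for almost every $x$, equation
\eqref{eq:match} has a root in $\Gamma$ for every $|\kappa|\le\kb$, and
$\Cov^{\gamma(Y+b)+\kappa s}(b,Y+b\mid x)\ge\varepsilon$ on
$\Gamma\times[-\kb,\kb]$.
\end{assumption}

\begin{assumption}[Overlap and moments]
\label{ass:int}
The two laws of $(X,Z)$ are equivalent. For $(\gamma,\kappa)$ in an open set
containing $\Gamma\times[-\kb,\kb]$,
\[
 E_0\big[e^{\gamma(Y+b)+\kappa s}(1+Y^2+b^2+s^2)\mid X\big]<\infty
 \quad\text{almost surely}.
\]
Also $E_1[E^{aY}(|Y|\mid Z,X)]<\infty$ at $a_-=\min\Gamma-\kb$ and
$a_+=\max\Gamma+\kb$.
\end{assumption}

These are the conditions of LJY, with a last clause added so that the target
means exist. Equivalence of the bridge laws is implied by any tilt. The next
assumption is needed only for the expansion in Theorem~\ref{thm:multi}(ii)--(iii).

\begin{assumption}[Uniformity]
\label{ass:unif}
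There are $B,\eta>0$ such that, almost surely, $[\gs(x)\pm\eta]\subset\Gamma$,
$\Var^{\gamma(Y+b)}(b\mid x)\le B^2$ for $\gamma\in\Gamma$, and, with
$\lambda=|\Gamma|+\eta$,
\begin{equation}
 E_Q[s^2e^{\lambda|s|}\mid z,x]\le e^{\lambda B}\sigma^2 .
 \label{eq:bern}
\end{equation}
\end{assumption}

For bounded outcomes, and for Gaussian outcomes with bounded variance,
\eqref{eq:bern} holds for every $\lambda$ with a suitable $B$. No lower bound on
$\sigma$ is required.

\subsection{What the bridge law reveals}

For a candidate put $\delta=\gamma-\gs$ and $g=\delta s+h$, and in each cell
define
\[
 D(\delta,f)=\log E_Q[e^{g}\mid z,x],\qquad
 M(\delta,f)=E_Q[Ye^{g-D(\delta,f)}\mid z,x].
\]

\begin{lemma}[Divergence identity]
\label{lem:entropy}
Under Assumptions~\ref{ass:rel} and~\ref{ass:int}, the outcome law
$P(\cdot\mid z,x)$ of a candidate has mean $M$, and
$D=\mathrm{KL}\{Q(\cdot\mid z,x)\,\|\,P(\cdot\mid z,x)\}$. The candidate is
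compatible if and only if, for some finite $c(x)$,
\begin{equation}
 D\big(\delta(x),f_{z,x}\big)=\ell(z,x)-\delta(x)\,w(z,x)+c(x)
 \quad\text{almost surely}.
 \label{eq:entropy}
\end{equation}
Its target mean is then $E_1[M]$.
\end{lemma}

\begin{proof}
Since $Y+b=w+s$, the candidate has $Q$-density proportional to $e^{\delta w+g}$.
Its density within a cell is therefore $e^{g-D}$, and the divergence is
$E_Q[D-g\mid z,x]=D$ because $g$ is centered. Its bridge law has $Q$-density
proportional to $e^{\delta w+D}$. This is integrable and normalizes to $e^\ell$
exactly when \eqref{eq:entropy} holds.
\end{proof}

The left side of \eqref{eq:entropy} measures drift in an outcome that is never
observed. The right side is observed, apart from two numbers at each $x$.

\subsection{Sharp set under scalar residual drift}

Let $\K$ be the set of $\kappa\in[-\kb,\kb]$ for which $P_{[\kappa]}$ has the
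observed bridge law. A compatible scalar candidate must solve \eqref{eq:match},
whose root is unique, so
\[
 \I_{\rm sc}=\{\mu_1(\kappa):\kappa\in\K\}\subset\I_{\rm LJY}.
\]

\begin{theorem}[The scalar set is the whole sweep or is finite]
\label{thm:scalar}
Suppose that Assumptions~\ref{ass:rel} and~\ref{ass:int} hold and that the scalar
model is correct, so $\K\neq\emptyset$.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda_j$ is affine for every $j\ge2$, then $\K=[-\kb,\kb]$ and
$\I_{\rm sc}=\I_{\rm LJY}$.
\item Otherwise $\K$ and $\I_{\rm sc}$ are finite.
\item They have at most two points if, for $x$ in a set of positive probability,
one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The laws $Q(\cdot\mid z,x)$ are all Gaussian or all Poisson, and
$\sigma^2(\cdot,x)$ is not an affine function of $w(\cdot,x)$.
\item They belong to one nondegenerate natural exponential family with bounded
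support, and the canonical parameter $\theta(Z,x)$ has an atomless law.
\item They belong to one natural exponential family whose natural parameter space
is not $\R$, and $\theta(Z,x)$ has an atomless law.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch; full proof in Web Appendix~A]
In the scalar model $D=\Lambda(\delta+\kappa)$, so \eqref{eq:entropy} is analytic
along the sweep. It holds at finitely many points or everywhere, and in the
second case differentiation gives the cumulant condition. Three compatible points
would force a linear functional equation on the cumulant function of the family,
which its convexity or its singularities exclude.
\end{proof}

The families in (iii) are closed under tilting, so the conditions on the family
can be checked on the source law, and an affine standardization of $Y$ does not
affect them. Part (b) covers Bernoulli and binomial regression. Part (c) covers
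gamma, negative binomial and inverse Gaussian regression. The link and the
regression function are arbitrary. Two points can occur: for a heteroscedastic
Gaussian outcome without covariates, $\Lambda$ is even, so $(\delta,\kappa)$ and
$(\delta,-\kappa-2\delta)$ satisfy \eqref{eq:entropy} together.

\subsection{Sharp set under multi-directional residual drift}

Theorem~\ref{thm:scalar} shows that a single residual direction is a strong
restriction, usually strong enough to remove the core. We now let the direction
be arbitrary and vary from cell to cell. In each cell define
\begin{equation}
 U(\delta,d)=\max\{M(\delta,f):f\in\F,\ D(\delta,f)=d\}.
 \label{eq:U}
\end{equation}
This involves only the univariate law $Q(\cdot\mid z,x)$. For $\F_{\rm lin}$ it
equals $m+\Lambda'(u)$, where $u$ is the largest root of $\Lambda(u)=d$ in
$[\delta\pm\kb]$. For a binary outcome the same formula holds for $\F_{\rm all}$.
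Let $\mathcal A(x)$ be the set of $(\delta,c)\in\R^2$ with
$\gs(x)+\delta\in\Gamma$ for which \eqref{eq:U} is feasible at
$d=\ell-\delta w+c$ for almost every $z$. Finally, define the \emph{sharp core
coefficient}
\begin{equation}
 V^\star=E_1\Big[\max_{v}\;E_1\big\{\sigma\sqrt v\mid X\big\}\Big],
 \qquad\text{over } v=a_0+a_1w\ \text{ with }\ 0\le v\le\sigma^2 .
 \label{eq:core}
\end{equation}
At each $x$ the constraint is imposed for almost every $z$, and the inner problem
is a concave maximization in the two real variables $(a_0,a_1)$.

\begin{theorem}[Sharp identified set and sharp core]
\label{thm:multi}
Suppose that Assumptions~\ref{ass:rel} and~\ref{ass:int} hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Exact endpoints.)} For either class $\F$, the set $\I(\F)$ is
nonempty if and only if $\mathcal A(X)\ne\emptyset$ almost surely. In that case
its upper endpoint is attained and equals
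\begin{equation}
 E_1\Big[\max_{(\delta,c)\in\mathcal A(X)}
   E_1\big\{U(\delta,\ \ell-\delta w+c)\mid X\big\}\Big].
 \label{eq:exact}
\end{equation}
The lower endpoint is attained and is obtained by replacing the maxima in
\eqref{eq:U} and \eqref{eq:exact} by minima. If $X$ has an atomless law, $\I(\F)$
is the whole interval between the endpoints.
\item \emph{(Core.)} Add Assumption~\ref{ass:unif}. If $\ell$ is not almost surely
zero, then $\I_{\rm all}$ is empty for all small $\kb$. If $\ell=0$, there are
$C,\kappa_1>0$, depending only on $(B,\eta,\varepsilon,|\Gamma|)$, such that for
$\kb\le\kappa_1$ every compatible candidate has $|\gamma-\gs|\le C\kb^2$, and
\begin{equation}
 \big[\mu^\star\pm(1-C\kb)\,\kb V^\star\big]
 \subset\I_{\rm lin}\subset\I_{\rm all}\subset
 \big[\mu^\star\pm(1+C\kb)\,\kb V^\star\big].
 \label{eq:sandwich}
\end{equation}
\item \emph{(Comparison.)} Under Assumption~\ref{ass:unif} with $\ell=0$, the
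core coefficient of LJY is $E_1[\Var_Q(s\mid X)]=E_1[\sigma^2]$, and
$V^\star\le E_1[\sigma^2]$. Equality holds if and only if $\sigma^2$ is affine.
The ratio $V^\star/E_1[\sigma^2]$ can be arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch; full proof in Web Appendix~B]
Once $(\delta,c)$ is fixed, \eqref{eq:entropy} separates across cells, and
measurable selection gives (i). When $\ell=0$ the divergence $D$ is affine. The
slope bound limits $2D$ to about $\kb^2\sigma^2$, and a divergence $D$ moves the
cell mean by at most about $\sigma\sqrt{2D}$. Taking $v\approx2D/\kb^2$ gives
\eqref{eq:core}. Linear tilts with a slope chosen in each cell attain the bound
while matching the bridge law exactly.
\end{proof}

When the index $w$ is unbounded, the remainder terms can be removed. Write
$\underline\sigma(x)=\operatorname{ess\,inf}_z\sigma(z,x)$. Both corollaries
require only Assumptions~\ref{ass:rel} and~\ref{ass:int}, and $\kb$ need not be
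small.

\begin{corollary}[Gaussian instance]
\label{cor:gauss}
Let $Y$ given $(Z,X)$ be Gaussian in the source, with positive bounded variance.
Suppose that $\ell=0$ and that $w(\cdot,x)$ is essentially unbounded for almost
every $x$. Then $\I_{\rm lin}=[\mu^\star\pm\kb E_1(\underline\sigma\sigma)]$. If
$\sigma$ does not depend on $z$, then
$\I_{\rm sc}=\I_{\rm all}=\I_{\rm LJY}=[\mu^\star\pm\kb E_1(\sigma^2)]$.
\end{corollary}

So in the principal instance of LJY their interval is sharp, and it holds exactly
against every residual direction in $\F_{\rm all}$. Their second instance behaves
differently.

\begin{corollary}[Binary instance]
\label{cor:binary}
Let $Y\in\{0,1\}$ with $0<m<1$.
\begin{enumerate}[label=(\roman*)]
\item If $m(Z,x)$ is not confined to two values, for $x$ in a set of positive
probability, then one of $\Lambda_2,\Lambda_3,\Lambda_4$ is not affine and
$\I_{\rm sc}$ is finite.
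\item If $\ell=0$, and for almost every $x$ the index $w(\cdot,x)$ is essentially
unbounded and $\underline\sigma(x)=0$, then $\I_{\rm all}=\{\mu^\star\}$.
\end{enumerate}
\end{corollary}

Part (ii) applies to a logistic regression with nonzero slope in an unbounded
$b(Z)$. It rests on extreme cells, and is a case of identification at infinity
\citep{chamberlain}.

\begin{remark}[Why the slope is bounded]
LJY discuss multi-directional drift through a ball of functions $h$ in $L^2(Q)$,
and state that its endpoints are within $O(\kb^2)$ of the scalar ones. In their
Gaussian instance, however, every such ball gives an unbounded set. Choose $q_N$
with $Q(s>q_N)=e^{-N}$ and put $h_N=N(\mathbf 1\{s>q_N\}-e^{-N})$. Because $s$ is
independent of $(Z,X)$, this residual is bridge-orthogonal and leaves the bridge
law unchanged. Its norm is at most $Ne^{-N/2}\to0$. Yet the tilted law puts mass
at least $1/2$ above $q_N$, so for large $N$ the mean moves by at least
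$q_N/2-E_Q|s|\to\infty$. The slope bound excludes such spikes and still contains
the scalar model.
\end{remark}

\begin{remark}[Scope of Theorems~\ref{thm:scalar} and~\ref{thm:multi}]
We let $\gamma$ depend on $x$, as the sweep in Theorem~2 of LJY does. Requiring a
common $\gamma$ removes candidates, so the finiteness results and all outer bounds
remain valid under that requirement. Our results use the tilt as a model for the
whole conditional law, which is how LJY state it. They therefore depend on the
loading $b$ being correctly specified.
\end{remark}

\section{Inference and Optimal Rates}
\label{sec:inf}

In this section $(X,Z)$ takes finitely many values, each with positive
probability in both cohorts, and $Y$ lies in a known bounded interval. We observe
independent random samples of sizes $n_0$ and $n_1$, and $n=\min(n_0,n_1)$. Choose
one of the three residual models, with sharp set $\I$. Let $\mathcal M$ be the set
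of pairs $P'=(P_0',P_1')$ on this sample space that satisfy
Assumption~\ref{ass:rel} and the chosen model, each with its own anchor. Assume
that the truth $P$ is in $\mathcal M$.

Let $\Delta(P',P)$ be the largest absolute difference between the source
probabilities of the events $\{X=x,Z=z,Y\le y\}$, or between the target
probabilities of the events $\{X=x,Z=z\}$. With $\hat P$ the pair of empirical
laws and $0<\alpha<1$, set
\[
 \hat\I=\big\{E_{P_1'}[Y]:P'\in\mathcal M,\ \Delta(P',\hat P)\le r_n\big\},
 \qquad r_n=\{2\log(4/\alpha)/n\}^{1/2}.
\]
We measure a confidence set $S$ by its excess over the sharp set,
$\exc(S)=\sup_{\mu\in S}\dist(\mu,\I)$, with $\exc(\emptyset)=0$. Let
$\ell_\kappa=\log\{dP_{[\kappa]}(z\mid x)/dQ(z\mid x)\}$.

\begin{theorem}[Coverage and rate of contraction]
\label{thm:rate}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In each model, $\Pr(\mu_1\in\hat\I)\ge1-\alpha$ at all sample sizes, and
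$\exc(\hat\I)\to0$ in probability as $n\to\infty$.
\end{enumerate}
For the remaining parts take the scalar model, and suppose that some $\Lambda_j$
is not affine. Let $k$ be the largest order of a zero, in $[-\kb,\kb]$, of the
vector-valued analytic function $\kappa\mapsto\ell_\kappa-\ell$.
\begin{enumerate}[label=(\roman*),start=2]
\item $\exc(\hat\I)=O_p(n^{-1/(2k)})$.
\item If $\mu_1'(\kappa)\neq0$ at some zero of order $k$, there is $c_0>0$ such
that every sequence of confidence sets $S$ with coverage at least $1-\alpha$ over
$\mathcal M$ satisfies
\[
 \liminf_{n\to\infty}\ \Pr\big\{\exc(S)\ge c_0\,n_1^{-1/(2k)}\big\}\ge(1-\alpha)/2 .
\]
\item If the true residual is $\kappa_0=0$, then $\mu_1'(0)>0$ and the zero at $0$
has order $\min\{j:\Lambda_j\text{ is not affine}\}$. As the true target ranges
over the laws $P_{[\kappa_0]}$, $k=1$ for all but finitely many $\kappa_0$.
\end{enumerate}
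\end{theorem}

The proof is in Web Appendix~C. The bounds in (ii) and (iii) match when the two
sample sizes are comparable, and $\hat\I$ does not use $k$. By (i), rejecting the
model when $\hat\I$ is empty is a level-$\alpha$ test. Thus the data can refute a
proposed bound $\kb$, even when the residual direction is unrestricted.

\section{An Exactly Computable Instance}
\label{sec:example}

Take no covariates, $b(z)=z$, and $Z$ uniform on $\{-1,0,1\}$ in both cohorts. Let
$Y$ be binary, with source success probabilities $p$, $1/2$ and $1-p$ at the three
bridge values, where $0<p<1/2$. Under any tilt $E[Y+Z\mid Z=z]$ is strictly
increasing in $z$, and the tilted mean of $Z$ tends to $\pm1$ as
$\gamma\to\pm\infty$. All three assumptions therefore hold for a large enough
$\Gamma$. Here $\gs=0$, $\ell=0$ and $w=1/2+(3/2-p)z$. With $\tau^2=p(1-p)$, the
residual variances are $\tau^2$, $1/4$ and $\tau^2$.

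In the scalar model, \eqref{eq:entropy} requires $\Lambda(u)$ to be linear in $z$
at $u=\delta+\kappa$. This reads
\[
 (1-p+pe^u)\{p+(1-p)e^u\}=(1+e^u)^2/4,
 \quad\text{that is,}\quad (1/4-\tau^2)(1-e^u)^2=0 .
\]
Hence $u=0$, and then $\delta=0$. So $\I_{\rm sc}=\{1/2\}$ for every $\kb$, and
the optimal rate in Theorem~\ref{thm:rate} is $n^{-1/4}$.

In \eqref{eq:core}, an affine $v$ that is at most $\tau^2$ at $z=\pm1$ is also at
most $\tau^2$ at $z=0$. The optimum is $v\equiv\tau^2$, which gives
\[
 V^\star=\frac{2\tau^2+\tau/2}{3},\qquad E_1[\sigma^2]=\frac{2\tau^2+1/4}{3}.
\]
Their ratio tends to zero as $p\to0$. Table~\ref{tab:core} evaluates these
formulas.

\begin{table}[ht]
\centering
\caption{First-order half-width per unit of $\kb$.}
\label{tab:core}
\begin{tabular}{cccc}
\toprule
$p$ & LJY, one direction & Sharp, one direction & Sharp, all directions\\
\midrule
$0.20$ & $0.190$ & $0$ & $0.173$\\
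$0.10$ & $0.143$ & $0$ & $0.110$\\
$0.02$ & $0.096$ & $0$ & $0.036$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The restriction that lets a bridge identify the shared drift also lets it measure
the size of the residual. With a single residual direction, this usually reduces
the identified set to finitely many points. That conclusion leans heavily on
functional form, so for a sensitivity analysis we would report $\I_{\rm all}$. It
uses the same elicited bound as the scalar sweep, assumes no direction, and has a
core that is no wider.

Three matters remain open. For a non-binary outcome and the class $\F_{\rm all}$,
the cell problem \eqref{eq:U} is not solved in closed form in general, although
\eqref{eq:sandwich} determines the half-width to relative error $O(\kb)$.
Theorem~\ref{thm:rate} covers discrete $(X,Z)$ and bounded $Y$ only, whereas the
identification results have no such restriction. Finally, $\hat\I$ is a projection
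set, and we make no claim about its constants or its computational cost.

\section*{Supplementary Materials}
The full proofs follow the references, in Web Appendices A, B and C.

\clearpage
\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}
\section*{Web Appendix A: Proofs for the Scalar Model}

Apply Assumption~\ref{ass:int} at the corners of a rectangle slightly larger than
$\Gamma\times[-\kb,\kb]$. By convexity its moments are finite on the whole
rectangle, outside one null set of $x$. Likewise $E_0[e^{aY}\mid z,x]<\infty$ on
a fixed open interval containing $[a_-,a_+]$, outside one null set of cells. We
discard these null sets in all three appendices. Since $E_Q[s\mid z,x]=0$,
\begin{equation}
 \Cov_Q(b,w\mid x)=\Cov_Q(b,Y+b\mid x)\ge\varepsilon .
 \label{eq:bw}
\end{equation}
In particular $w(\cdot,x)$ is not almost surely constant.

\section{Analyticity of the sweep}

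Fix $x$. The left side of \eqref{eq:match} is a ratio of Laplace transforms, so it
is real analytic in $(\gamma,\kappa)$ on the interior of the larger rectangle. Its
$\gamma$-derivative is the covariance in Assumption~\ref{ass:rel}. The root
$\gamma(\kappa;x)$ is therefore unique in $\Gamma$. It is continuous in $\kappa$
because its graph is compact, and it is then analytic by the analytic implicit
function theorem.

Put $\delta(\kappa)=\gamma(\kappa;x)-\gs(x)$ and $u(\kappa)=\kappa+\delta(\kappa)$.
As in LJY, $\delta(0)=0$ and
$\delta'(0)=-\Cov_Q(b,s\mid x)/\Cov_Q(b,w\mid x)=0$. Thus $u(0)=0$ and $u'(0)=1$.
The log density of the bridge law of $P_{[\kappa]}$ relative to $Q$ is
\begin{equation}
 \ell_\kappa=\delta(\kappa)w+\Lambda\{u(\kappa)\}-c(\kappa),\qquad
 c(\kappa)=\log E_Q\big[e^{\delta(\kappa)(Y+b)+\kappa s}\mid x\big].
 \label{eq:lk}
\end{equation}
In each cell this is analytic on a neighbourhood of $[-\kb,\kb]$, and $\ell_0=0$.
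By definition, $\kappa\in\K$ if and only if $\ell_\kappa=\ell$ almost surely.

\section{Proof of Theorem~\ref{thm:scalar}(i) and (ii)}

Suppose that $\K$ is infinite, and choose a sequence of distinct points in it.
Outside a single null set of cells, $\ell_\kappa=\ell$ at every point of the
sequence. The sequence has a limit point, so the identity theorem gives
$\ell_\kappa=\ell_0=0$ for all $\kappa$. By \eqref{eq:lk},
$\Lambda\{u(\kappa)\}=c(\kappa)-\delta(\kappa)w$. The function $u$ has an analytic
inverse near zero that does not depend on $z$. Substituting it and differentiating
$j$ times at zero shows that $\Lambda_j$ is affine. This proves (ii).

Conversely, suppose that every $\Lambda_j$ is affine. Fix $x$ and discard the
countably many exceptional null sets of $z$. Choose $z_1,z_2$ with different
values of $w$, and define analytic functions $\psi_0,\psi_1$ by requiring
$\Lambda(u)=\psi_0(u)+\psi_1(u)w$ at $z_1$ and $z_2$. At any other $z$, the
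difference between the two sides has all derivatives zero at $u=0$. The equality
therefore holds for all $z$ on a common interval around zero. Also
$\psi_1(0)=\psi_1'(0)=0$.

For small $u$ take $\delta=-\psi_1(u)$ and $\kappa=u+\psi_1(u)$. Then
$\delta w+\Lambda(\delta+\kappa)$ does not depend on $z$. The corresponding tilt
has the bridge law of $Q$, so it solves \eqref{eq:match}, and local uniqueness in
the implicit function theorem gives $\delta=\delta(\kappa)$. These values of
$\kappa$ fill a neighbourhood of zero. Hence $\ell_\kappa=0$ there, and by
analyticity on all of $[-\kb,\kb]$. Since $\K\ne\emptyset$, it follows that
$\ell=0$ and $\K=[-\kb,\kb]$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:scalar}(iii)}

Suppose that $\K$ contains three distinct points $\kappa_1,\kappa_2,\kappa_3$. Fix
an $x$ at which one of (a)--(c) holds and all three are compatible. Write
$\delta_i=\delta(\kappa_i)$ and $u_i=u(\kappa_i)$. For almost every $z$,
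\begin{equation}
 \Lambda(u_i)=\ell-\delta_iw+c(\kappa_i),\qquad i=1,2,3.
 \label{eq:three}
\end{equation}
The $u_i$ are distinct. Indeed, $u_i=u_j$ would make $(\delta_i-\delta_j)w$
constant, so that $\delta_i=\delta_j$ and $\kappa_i=\kappa_j$.

\emph{Case (a).} Here $\Lambda(u)=\sigma^2\psi(u)$, with $\psi(u)=u^2/2$ for the
Gaussian law and $\psi(u)=(e^{au}-1-au)/a^2$ for a Poisson law scaled by $a$. By
\eqref{eq:three}, $\{\psi(u_i)-\psi(u_j)\}\sigma^2$ is an affine function of $w$.
So $\psi$ takes the same value at three points, contrary to strict convexity.

\emph{A functional equation.} In cases (b) and (c), let $A$ be the cumulant
function of the family and $\Theta$ its natural parameter space. Then
$\Lambda(u)=A(\theta+u)-A(\theta)-uA'(\theta)$. Choose $(a_1,a_2,a_3)\ne0$ with
$\sum a_i=\sum a_i\delta_i=0$, and put $\beta=\sum a_iu_i$. Combining the equations
\eqref{eq:three} gives, for a constant $c_*$,
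\begin{equation}
 \sum_{i=1}^3a_iA(\theta+u_i)-\beta A'(\theta)=c_*
 \label{eq:fe}
\end{equation}
at $\theta=\theta(z,x)$ for almost every $z$. Delete the terms with coefficient
zero, and let $J$ be the open interval of $\theta$ on which all remaining arguments
are interior to $\Theta$. By the integrability noted above, $\theta(Z,x)\in J$
almost surely. Its law is atomless, so \eqref{eq:fe} holds at uncountably many
points of $J$. By analyticity it holds throughout $J$.

\emph{Case (b).} Now $J=\R$, and the Laplace transform $e^A$ extends to an entire
function of exponential type. It has a complex zero, since otherwise Hadamard's
factorization would make $A$ linear and the family degenerate. Thus $A'$ is
meromorphic with only simple poles, and $A''$ has a double pole. The derivative of
\eqref{eq:fe} extends to the identity $\sum a_iA'(\theta+u_i)=\beta A''(\theta)$ on
the complex plane. Comparing the orders of the poles gives $\beta=0$.

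Since $\sum a_i=\sum a_iu_i=0$, the left side of \eqref{eq:fe} is a fixed nonzero
multiple of the second divided difference of $A$ at the points $\theta+u_i$. Strict
convexity gives $c_*\ne0$. But $A'$ is monotone and bounded, so it converges as
$\theta\to\infty$, and the divided difference tends to zero. This is a
contradiction.

\emph{Case (c).} After a reflection we may assume $\theta_+=\sup\Theta<\infty$. Let
$\bar u$ be the largest shift among the remaining terms of \eqref{eq:fe}, counting
the $A'$ term, if present, as having shift zero. The right endpoint of $J$ is
$\theta_+-\bar u$. In the variable $\vartheta=\theta+\bar u$, just below
$\theta_+$, the equation reads
\[
 p_1A'(\vartheta)+p_0A(\vartheta)=G(\vartheta),\qquad (p_0,p_1)\ne(0,0).
\]
Here $G$ collects the constant and the terms with smaller shifts, so it is analytic
near $\theta_+$. Solving this linear equation continues $A$, and hence $e^A$,
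analytically across $\theta_+$. However, the Laplace transform of a positive
measure is singular at any finite endpoint of its real interval of convergence
\citep[Chapter~II, Theorem~5b]{widder}. This contradiction completes the proof.
\hfill$\square$

\renewcommand{\thesection}{B.\arabic{section}}
\setcounter{section}{0}
\section*{Web Appendix B: Proofs for Multi-Directional Drift}

We use the following case of \citet[Corollary~1]{bp}. Let $T$ be a Borel subset of
a product of two Polish spaces, with compact sections in the second coordinate. Let
a real Borel function on $T$ be upper semicontinuous on each section. Then the set
of first coordinates with nonempty section is Borel, and on that set a maximizer
can be chosen as a Borel function.

\section{Proof of Theorem~\ref{thm:multi}(i)}

Every cell law of a candidate has $P_0(\cdot\mid z,x)$-density proportional to
$e^{\gamma y+f(y)}$, and the slopes of $\gamma y+f(y)$ lie in $[a_-,a_+]$. The law
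therefore lies between the tilts by $a_-y$ and $a_+y$ in likelihood-ratio order,
and hence in stochastic order. Its absolute first moment is at most
\[
 H=E^{a_-Y}(|Y|\mid z,x)+E^{a_+Y}(|Y|\mid z,x),
\]
and $E_1[H]<\infty$ by Assumption~\ref{ass:int}. Dominated convergence, with
envelope $(1+|y|)(e^{a_-y}+e^{a_+y})$, shows that $D$ and $M$ are continuous in
$(\gamma,f)\in\Gamma\times\F$. They are Borel in the cell, and so jointly Borel.

Apply the selection theorem to $\{(z,x,\delta,d;f):D(\delta,f)=d\}$. It shows that
the domain of $U$ is Borel, and it gives a Borel maximizer $f^+(z,x,\delta,d)$ in
\eqref{eq:U}. In a fixed cell the domain of $U$ is a continuous image of
$\Gamma\times\F$, so it is compact. Passing to convergent subsequences of maximizers
shows that $U$ is upper semicontinuous on it.

By Fubini's theorem, the graph of $\mathcal A$ and the inner objective in
\eqref{eq:exact} are Borel. The set $\mathcal A(x)$ is closed, because a convergent
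sequence in it involves only countably many exceptional null sets of $z$. It is
bounded, because $|c|$ is at most the essential infimum over $z$ of the finite
function $|\ell|+|\Gamma||w|+\max_{\delta,f}D$. The objective is upper
semicontinuous on $\mathcal A(x)$ by Fatou's lemma and $|U|\le H$.

By Lemma~\ref{lem:entropy}, a compatible candidate has
$(\delta(x),c(x))\in\mathcal A(x)$ almost surely, and its mean is at most
\eqref{eq:exact}. Conversely, suppose that $\mathcal A(X)\neq\emptyset$ almost
surely. A second application of the selection theorem gives a Borel maximizer
$(\delta(x),c(x))$. The candidate with
$f_{z,x}=f^+(z,x,\delta,\ell-\delta w+c)$ satisfies \eqref{eq:entropy} and has mean
\eqref{eq:exact}. The lower endpoint is treated in the same way.

Finally, use the maximizing candidate on a set $G$ of covariate values and the
minimizing candidate elsewhere. The result is compatible. Its mean exceeds the
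lower endpoint by the integral over $G$ of the gap between the two conditional
means. If $X$ is atomless, this integral is an atomless finite measure in $G$, and
so takes every intermediate value. \hfill$\square$

\section{Inequalities within a cell}

\begin{lemma}
\label{lem:cell}
Fix a cell in which \eqref{eq:bern} holds for some $\lambda,B>0$. Let $g$ be an
$L$-Lipschitz function of $Y$ with $L\le\lambda$ and $E_Q[g]=0$. Put
$D=\log E_Q[e^g]$, and write $E_Q^g$ for expectation under $e^{g-D}dQ$. Then
\begin{enumerate}[label=(\alph*)]
\item $\sigma\le B$ and $E_Q^g[s^2]\le e^{2LB}\sigma^2$;
\item $0\le2D\le L^2e^{2LB}\sigma^2$;
\item $|E_Q^g[s]|\le e^{LB}\sigma\sqrt{2D}$;
\item $|\Lambda''(u)-\sigma^2|\le16\lambda^{-1}e^{\lambda B}|u|\,\sigma^2$ for
$|u|\le\lambda/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial. Otherwise let $d\nu=s^2dQ/\sigma^2$, a probability
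measure with $E_\nu e^{\lambda|s|}\le e^{\lambda B}$. Jensen's inequality gives
$\sigma\le E_Q|s|^3/\sigma^2=E_\nu|s|\le B$, $E_\nu e^{L|s|}\le e^{LB}$ and
$D\ge0$. As $g$ is centered, $|g|\le L(|s|+\sigma)$. Hence
$E_Q^g[s^2]\le e^{L\sigma}E_Q[s^2e^{L|s|}]\le e^{2LB}\sigma^2$, which is (a).

Taylor's formula gives $D=\int_0^1(1-t)\Var_Q^{tg}(g)\,dt$. Writing a variance
through two independent copies shows that $\Var_Q^{tg}(g)\le L^2\Var_Q^{tg}(s)$.
Part (a), applied to $tg$, now gives (b).

For (c) we adapt the standard proof of Pinsker's inequality \citep[Chapter~2]{tsy}.
For $r>0$,
\[
 r-1-\log r\ \ge\ \frac{3(r-1)^2}{2(1+2r)},
\]
since the difference vanishes at $r=1$ and has derivative
$(r-1)^3/\{r(1+2r)^2\}$. Take $r=e^{g-D}$, for which $E_Q[r-1-\log r]=D$. By the
Cauchy--Schwarz inequality and (a),
\[
 \{E_Q[s(r-1)]\}^2\le E_Q\Big[\frac{3(r-1)^2}{1+2r}\Big]\,
 E_Q\Big[\frac{s^2(1+2r)}3\Big]\le2D\,e^{2LB}\sigma^2 .
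\]

For (d), $\Lambda'''(u)$ is a third central moment, and $\Lambda\ge0$. Therefore
$|\Lambda'''(u)|\le8E_Q[|s|^3e^{\lambda|s|/2}]$. Use
$|s|\le2\lambda^{-1}e^{\lambda|s|/2}$ and \eqref{eq:bern}, and integrate in $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}(ii) and (iii)}

The constants $C$, including those implicit in $O(\cdot)$, depend only on
$(B,\eta,\varepsilon,|\Gamma|)$. We take $\kb\le\eta$ and small in terms of these
quantities.

\emph{Step 1: a preliminary bound on $\delta$.} Take a compatible candidate, with
$\ell$ arbitrary. For $0\le t\le1$ the function $\delta s+th$ is centered and
$\lambda$-Lipschitz, and $|h|\le\kb(|s|+\sigma)$. Lemma~\ref{lem:cell}(a) gives
\[
 |D-\Lambda(\delta)|=\Big|\int_0^1E_Q^{\delta s+th}[h]\,dt\Big|
 \le2\kb Be^{\lambda B}.
\]
The density of $P_1(dz\mid x)$ relative to $P^{\gamma(Y+b)}(dz\mid x)$ is
proportional to $e^{D-\Lambda(\delta)}$, so it is uniformly within $C\kb$ of one.
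The variance bound on $b$ then gives
$|E^{\gamma(Y+b)}[b\mid x]-E_1[b\mid x]|\le C\kb$. By the definition of $\gs$ and
Assumption~\ref{ass:rel}, the left side is at least $\varepsilon|\delta|$. Hence
$|\delta|\le C\kb$. So $g$ is $C\kb$-Lipschitz, and Lemma~\ref{lem:cell}(b) gives
$0\le D\le C\kb^2$.

If compatible candidates exist along a sequence $\kb_j\to0$, then
$\ell+c_j(x)=\delta_jw+D_j\to0$ almost surely. Thus $\ell$ does not depend on $z$,
and a log density ratio with this property is zero. This proves the first
assertion. From now on $\ell=0$, so that $\mu^\star=E_1[m]$.

\emph{Step 2: stationarity in every direction.} Now $D=c-\delta w$. By
\eqref{eq:bw},
\[
 \varepsilon|\delta|\le|\Cov_Q(b,D\mid x)|\le C\kb^2 .
\]

\emph{Step 3: the outer interval.} By Step~2, $g$ is $L$-Lipschitz with
$L=\kb+C\kb^2$. The function $v=2D/(L^2e^{2LB})$ is affine, and
$0\le v\le\sigma^2$ by Lemma~\ref{lem:cell}(b). Part (c) gives
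$|M-m|\le Le^{2LB}\sigma\sqrt v$. Averaging,
\[
 |E_1[M]-\mu^\star|\le Le^{2LB}V^\star\le(1+C\kb)\,\kb V^\star .
\]

\emph{Step 4: the inner interval.} If $v=a_0+a_1w$ is feasible in \eqref{eq:core},
then $\varepsilon|a_1|\le|\Cov_Q(b,v\mid x)|\le B^3$ and
$|a_0|\le B^2+|a_1|E_Q[|w|\mid x]$. At each $x$ the feasible coefficients therefore
form a compact set, which contains zero and on which the objective is continuous.
Choose a Borel maximizer $v$ by the selection theorem. For $|\rho|\le\kb$ set
\[
 \delta(x)=-\rho^2a_1(x)/2,\qquad c(x)=\rho^2a_0(x)/2 .
\]
Then $c-\delta w=\rho^2v/2$ and $|\delta|\le C\rho^2$, so $\gs+\delta\in\Gamma$.

In a cell with $\sigma>0$, the map
$u\mapsto\operatorname{sign}(u)\sqrt{2\Lambda(u)}/\sigma$ is continuous and strictly
increasing. By Lemma~\ref{lem:cell}(d) it equals $u\{1+O(|u|)\}$ near zero. Since
$\sqrt v/\sigma\le1$, it takes the value $\rho\sqrt v/\sigma$ at a unique point
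\[
 u_\rho=\frac{\rho\sqrt v}{\sigma}\{1+O(|\rho|)\}.
\]
This point is measurable in the cell and continuous in $\rho$. Put $u_\rho=0$ where
$\sigma=0$. In every cell $\Lambda(u_\rho)=\rho^2v/2$, so the choice
$f_{z,x}(y)=(u_\rho-\delta)y$ satisfies \eqref{eq:entropy} exactly. Its slope is at
most $|\rho|+C\rho^2$ in absolute value, so it belongs to $\F_{\rm lin}$ whenever
$|\rho|\le\kb(1-C\kb)$. By Lemma~\ref{lem:cell}(d), its target mean is
\[
 \mu^\star+E_1[\Lambda'(u_\rho)]=\mu^\star+\rho V^\star\{1+O(|\rho|)\}.
\]
This is continuous in $\rho$ by dominated convergence. The intermediate value
theorem gives the first inclusion in \eqref{eq:sandwich}, after enlarging $C$.

\emph{Part (iii).} With $\ell=0$ we have $\Var_Q(s\mid x)=E_1[\sigma^2\mid x]$. For
$0\le v\le\sigma^2$ we have $\sigma\sqrt v\le\sigma^2$, with equality only if
$v=\sigma^2$. The maximum in \eqref{eq:core} is attained, so
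$V^\star=E_1[\sigma^2]$ exactly when $\sigma^2$ is itself affine. The last assertion
is proved in Section~\ref{sec:example}. \hfill$\square$

\section{Proofs of the corollaries}

In both instances \eqref{eq:bern} holds with $\lambda=|\Gamma|+\kb$ and some $B$. By
Lemma~\ref{lem:cell}, every candidate has $0\le D\le C'\sigma^2\le C'B^2$ for a
constant $C'$. If $\ell=0$ and $w(\cdot,x)$ is unbounded, \eqref{eq:entropy}
therefore forces $\delta=0$ and $D=c(x)$.

For Corollary~\ref{cor:gauss}, a slope $\kappa(z,x)$ gives $D=\kappa^2\sigma^2/2$
and $M-m=\kappa\sigma^2$. Hence $|\kappa|\sigma$ does not depend on $z$ and is at
most $\kb\underline\sigma$, so $|M-m|\le\kb\underline\sigma\sigma$. The slopes
$\kappa=\rho\underline\sigma/\sigma$ with $|\rho|\le\kb$ are compatible and fill the
stated interval. If $\sigma$ does not depend on $z$, these slopes are constant and
give the sweep. Moreover, when $\delta=0$, any $f\in\F_{\rm all}$ gives a cell law
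between the tilts of $Q$ by $-\kb s$ and $\kb s$ in likelihood-ratio order. So
$|M-m|\le\kb\sigma^2$.

For Corollary~\ref{cor:binary}(ii), $c(x)\le C'\underline\sigma^2(x)=0$. Thus $D=0$,
and the candidate agrees with $Q$ in every cell. For (i), we have
$\Lambda_2=\sigma^2=m(1-m)$, $\Lambda_3=\sigma^2(1-2m)$ and
$\Lambda_4=\sigma^2-6\sigma^4$. Suppose that all three are affine, and fix $x$. If
$\sigma^2$ is constant, $m$ takes at most two values. Otherwise $w$, and hence
$\sigma^4$ and $\Lambda_3$, are affine functions of $\sigma^2$. Then $\sigma^2$
solves a quadratic equation and determines $m$, so again $m$ takes at most two
values. Theorem~\ref{thm:scalar}(ii) completes the proof. \hfill$\square$

\renewcommand{\thesection}{C.\arabic{section}}
\setcounter{section}{0}
\section*{Web Appendix C: Proof of Theorem~\ref{thm:rate}}

In this appendix constants may depend on the true law.

\section{Coverage and stability}

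The Dvoretzky--Kiefer--Wolfowitz inequality states that the empirical distribution
function of $n$ independent real observations is more than $r$ from the truth, in
supremum norm, with probability at most $2e^{-2nr^2}$ \citep{massart}. Encode each
observation as a real number by placing the cells in disjoint intervals. Each
probability entering $\Delta$ is then a difference of two values of a distribution
function. Hence $\Pr\{\Delta(P,\hat P)>r\}\le4e^{-nr^2/2}$. This proves coverage. It
also shows that every $P'$ contributing to $\hat\I$ satisfies
\[
 \Delta(P',P)\le\xi:=r_n+\Delta(P,\hat P)=O_p(n^{-1/2}).
\]

Let $\xi$ be small. Integration by parts shows that the source integral, over any
cell, of a bounded Lipschitz function of $Y$ differs by $O(\xi)$ between $P'$ and
$P$. The bound is uniform over functions with given bounds on their size and slope.
The two sides of the equation defining the anchor thus change by $O(\xi)$, uniformly
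on $\Gamma$. Assumption~\ref{ass:rel} for $P$ implies that the two anchors differ by
$O(\xi)$. So do the centering constants in \eqref{eq:model}, uniformly over
$\F_{\rm all}$.

Let $(\gamma',f')$ be the parameters of $P'$. Build the candidate \eqref{eq:model}
with these parameters, but with the true $P_0$, the true $Q$ and the true target
covariate law. By the preceding paragraph,
\begin{equation}
 \text{its bridge law is }P_1(z\mid x)+O(\xi)
 \quad\text{and its mean is }E_{P_1'}[Y]+O(\xi).
 \label{eq:stab}
\end{equation}
There are finitely many cells, so the parameters range over a compact set, on which
the bridge law and the mean are continuous. Any limit point of the parameters as
$\xi\to0$ is compatible by \eqref{eq:stab}. Hence any limit point of $E_{P_1'}[Y]$
lies in $\I$, which proves (i).

\section{The upper and lower rates}

In the scalar model, let $P'$ have parameters $(\gamma',\kappa')$. By
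\eqref{eq:stab}, $\gamma'(x)$ solves the true equation \eqref{eq:match} at $\kappa'$
up to $O(\xi)$. Assumption~\ref{ass:rel} gives
$\gamma'(x)=\gamma(\kappa';x)+O(\xi)$. Therefore
\[
 \|\ell_{\kappa'}-\ell\|=O(\xi),\qquad E_{P_1'}[Y]=\mu_1(\kappa')+O(\xi).
\]
The analytic function $\ell_\kappa-\ell$ has the finite zero set $\K$, and each zero
has order at most $k$. Taylor expansion near the zeros, and compactness away from
them, give $\|\ell_\kappa-\ell\|\ge c_1\dist(\kappa,\K)^k$ for some $c_1>0$. Thus
$\dist(\kappa',\K)=O(\xi^{1/k})$. Since $\mu_1(\cdot)$ is Lipschitz, (ii) follows.

For (iii) we use Le Cam's two-point argument \citep[Chapter~2]{tsy}. Let $\kappa_*$
be a zero of order $k$ with $\mu_1'(\kappa_*)\neq0$. Put
$\kappa_n=\kappa_*\pm an_1^{-1/(2k)}$, with the sign chosen to remain in
$[-\kb,\kb]$. The pair $(P_0,P_{[\kappa_n]})$ has the same source law and the same
target bridge means as the truth. It therefore has the same anchor, and belongs to
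$\mathcal M$.

The $\chi^2$-divergence of its observed target law from the true one is at most
$Ca^{2k}/n_1$. The total variation distance between the two laws of the full sample
is then at most $\tfrac12\{\exp(Ca^{2k})-1\}^{1/2}$, which is below $(1-\alpha)/2$
for a small fixed $a>0$. Coverage under the alternative implies that, under the
truth, $\mu_1(\kappa_n)\in S$ with probability at least $(1-\alpha)/2$. The set
$\I_{\rm sc}$ is finite and contains $\mu_1(\kappa_*)$. So for large $n_1$,
\[
 \dist\{\mu_1(\kappa_n),\I_{\rm sc}\}\ge\tfrac12a\,|\mu_1'(\kappa_*)|\,n_1^{-1/(2k)} ,
\]
which proves (iii).

\section{The order of the zeros}

Let $\kappa_0=0$, so that $\ell=0$, and let $j$ be the first index for which
$\Lambda_j$ is not affine. Expand $\Lambda$ in \eqref{eq:lk} and absorb the
cumulants of order below $j$ into the affine part. At each $x$,
\[
 \ell_\kappa=\tilde\delta(\kappa)\,w+\tilde c(\kappa)
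   +\frac{\Lambda_j}{j!}\,\kappa^j+O(|\kappa|^{j+1}),
\]
where $\tilde\delta$ and $\tilde c$ do not depend on $z$ and tend to zero with
$\kappa$. Equation \eqref{eq:match} says that
$\Cov_Q(b,e^{\ell_\kappa}\mid x)=0$. Hence
$\tilde\delta\,\Cov_Q(b,w\mid x)=O(\tilde\delta^2+|\kappa|^j)$, and \eqref{eq:bw}
gives $\tilde\delta=O(|\kappa|^j)$. The normalization $E_Q[e^{\ell_\kappa}\mid x]=1$
then gives $\tilde c=O(|\kappa|^j)$. So the zero has order at least $j$.

At some $x$ there is a linear functional on functions of $z$ that annihilates $1$
and $w$ but not $\Lambda_j$. Applying it to the expansion shows that the order is
exactly $j$. Since $\delta'(0)=0$, we also have $\mu_1'(0)=E_1[\sigma^2]$. This is
positive, because $\sigma\equiv0$ would make every cumulant affine.

Finally, $\kappa\mapsto\ell_\kappa$ is the same nonconstant analytic curve for every
true target $P_{[\kappa_0]}$. Its derivative vanishes at finitely many points
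$\kappa'$ of $[-\kb,\kb]$. A multiple zero of $\ell_\kappa-\ell_{\kappa_0}$ requires
$\ell_{\kappa_0}=\ell_{\kappa'}$ for one of these points, and each such equation has
finitely many solutions $\kappa_0$. This proves (iv). \hfill$\square$

\end{document}
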